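# How Many Steps Does Safe Non-convex Black-box Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe black-box method works in steps. It measures the objective and the unknown constraints at a batch of points, all of which must be feasible, and then chooses the next batch. The log barrier method of Usmanova, Krause and Kamgarpour reaches an $\eta$-approximate scaled KKT point in $O(\eta^{-3})$ steps. We ask how many steps are forced by safety alone, that is, when batches may be arbitrarily large.

Without the feasibility requirement, one step is enough. With it, for smooth non-convex problems on a bounded domain, the answer is $\Theta(\eta^{-1})$ on the line, $\tilde\Theta(\eta^{-4/3})$ in the plane, and $\Theta(\eta^{-3/2})$ in every dimension $d\ge3$. Under a uniform constraint qualification it drops to $\Theta(\log\log(1/\eta))$. One algorithm attains all these rates from noisy function values. The lower bounds hold for randomized algorithms with exact values and a single non-constant constraint.

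## 1 INTRODUCTION

Many safety-critical experiments are easy to replicate and slow to complete. A cohort of patients can be treated at once and a batch of parts can be machined at once, but the next setting cannot be chosen until the results are in. The duration of the study is then set by the number of sequential steps. Safety creates its own need for such steps, since a setting may be tried only after earlier results have shown that it is feasible.

Usmanova et al. (2019) report two costs for their safe log barrier method: the number of steps and the number of measurements. We study the first cost on its own. *How many steps remain necessary when the number of measurements per step is unlimited?*

**Related work.** Building on Hinder and Ye (2018), Usmanova et al. (2019) obtain $O(\eta^{-3})$ steps. With noise and one regular constraint they use $\tilde O(\eta^{-7})$ measurements. Usmanova et al. (2024) obtain the same two rates for several constraints under a uniform Mangasarian–Fromovitz condition. Usmanova and Levy (2025) reduce the number of measurements for one constraint and noisy gradients. With exact values and a constraint qualification, Guo et al. (2023) need $O(\eta^{-2})$ steps. Li and Milz (2026) obtain the same order for Fritz John points with a feasible-direction method.

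Sequential steps have also been studied when the domain is known. Vavasis (1993) and Bubeck and Mikulincer (2020) use large batches in fixed dimension. On a square, $\Theta(\eta^{-1/2})$ queries are optimal for deterministic methods (Hollender and Zampetakis, 2023). In high dimension, batches of polynomial size do not improve on the $\eta^{-2}$ steps of gradient descent (Zhou et al., 2025). These lower bounds rely on a limit on the number of queries. We know of no lower bound for safe optimization that holds for every batch size.

We borrow several ideas. Growing a certified safe set is the principle of SafeOpt (Sui et al., 2015), and Guo et al. (2023) certify points by quadratic upper models. Bubeck and Mikulincer (2020) analyse an algorithm through a gradient flow that it never computes. Our hard instances adapt Whitney's (1935) function that is non-constant on an arc of critical points.

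**Contributions.** We determine the optimal number of steps in every dimension, up to a logarithmic factor when $d=2$. Table 1 summarizes the results. For $d\le3$, our algorithm uses no more measurements, in order of $\eta$, than the two log barrier entries of the table in their respective settings. In higher dimension it uses more, and its number of measurements grows exponentially with $d$.

| Method | Constraint qualification | Steps | Measurements |
|---|---|---|---|
| Log barrier, exact (Usmanova et al., 2019) | no | $O(\eta^{-3})$ | $O(\eta^{-3})$ |
| Log barrier, noisy (Usmanova et al., 2019, 2024) | yes | $O(\eta^{-3})$ | $\tilde O(\eta^{-7})$ |
| Guo et al. (2023), exact | yes | $O(\eta^{-2})$ | $O(\eta^{-2})$ |
| **This paper** | no | $\Theta(\eta^{-1})$ if $d=1$; $\tilde\Theta(\eta^{-4/3})$ if $d=2$; $\Theta(\eta^{-3/2})$ if $d\ge3$ | $O(\eta^{-d})$ exact; $\tilde O(\eta^{-d-6})$ noisy |
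| **This paper** | yes | $\Theta(\log\log(1/\eta))$ | $O(\eta^{-d})$ exact; $\tilde O(\eta^{-d-4})$ noisy |

*Table 1: Dependence on $\eta$ with all other parameters fixed.*

## 2 PROBLEM STATEMENT

**Notations and definitions.** We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the coordinate vectors. A function is $M$-smooth if its gradient is $M$-Lipschitz. Asymptotic notation refers to $\eta\to0$ with all other parameters fixed, and a tilde hides logarithms.

**Problem formulation.** The problem is
$$\min_{x\in\mathbb R^d} f^0(x)\quad\text{subject to}\quad f^i(x)\le0,\quad i=1,\dots,m.$$
Let $D$ be its feasible set, and call $\alpha(x)=\min_{i\ge1}(-f^i(x))$ the *slack* at $x$. The constants in the following assumptions are known.

**Assumption 1.** The functions $f^0,\dots,f^m$ are $M$-smooth and $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** A point $x_0$ with $\alpha(x_0)\ge\alpha_0>0$ is given, and $D$ lies in the closed ball of radius $R$ around $x_0$.

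Usmanova et al. (2019) impose their bounds only on $D$, and the Lipschitz bound only on the constraints. We use the global form for both the upper and the lower bounds.

The next assumption is the constraint qualification of Usmanova et al. (2024). It is used only in Theorems 2 and 4.

**Assumption 3.** There are $\rho>0$ and $l\in(0,L]$ with the following property. Each $x\in D$ has a unit vector $v_x$ such that $\langle\nabla f^i(x),v_x\rangle\le-l$ for every constraint with $-f^i(x)\le\rho$.

**Oracle information.** A measurement at $x$ returns $f^0(x),\dots,f^m(x)$. The exact oracle (EZO) returns these values as they are. The stochastic oracle (SZO) adds independent zero-mean $\sigma$-sub-Gaussian noise to each.

In one *step*, an algorithm submits a finite list of points and then receives all the measurements. Algorithms may be randomized. Computation between steps is not counted.

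**Optimality criterion.** Let $\mathcal L(x,\lambda)=f^0(x)+\sum_i\lambda^if^i(x)$. As in Usmanova et al. (2019), a pair $(x,\lambda)$ is an $\eta$-approximate scaled KKT point (s-KKT) if
$$x\in D,\qquad\lambda\ge0,\qquad\lambda^i(-f^i(x))\le\eta\ \ \forall i,\qquad\|\nabla_x\mathcal L(x,\lambda)\|\le\eta(1+\|\lambda\|_\infty).$$

A run *succeeds* if all its measurements are taken in $D$ and it outputs an s-KKT pair. Fix $\delta\in(0,1/2)$. Let $T^*(\eta)$ be the least $T$ for which some algorithm with $T$ steps succeeds with probability at least $1-\delta$ on every problem satisfying Assumptions 1 and 2. Define $T^*_{\rm reg}(\eta)$ in the same way for Assumptions 1–3. Our bounds hold for both oracles.

## 3 PRELIMINARIES

### 3.1 The log barrier curve

Put $\mu=\eta/2$. Where $\alpha>0$, define
$$B(x)=f^0(x)-\mu\sum_{i=1}^m\ln(-f^i(x)),\qquad\lambda^i(x)=\frac{\mu}{-f^i(x)}.$$
Then $\nabla B(x)=\nabla_x\mathcal L(x,\lambda(x))$ and $\|\lambda(x)\|_\infty=\mu/\alpha(x)$. By Assumptions 1 and 2,
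$$\Delta:=B(x_0)-\min B\le LR+m\mu\ln(1+LR/\alpha_0).$$

Follow the flow $\dot x=-\nabla B(x)$ from $x_0$ until the first point $x_*$ at which
$$\|\nabla B(x_*)\|\le\mu(1+\|\lambda(x_*)\|_\infty).\tag{1}$$
We call this trajectory the *barrier curve*. Let
$$\Gamma=\max\{4m^2M,\ L(2+m\mu/\alpha_0)\},\qquad a=\min\{\alpha_0,\ \mu^2/\Gamma\}.$$

**Lemma 1.** *The point $x_*$ exists. On the barrier curve, $\|\nabla B\|\le\Gamma$ and $\alpha\ge a$. With $ds$ denoting arc length on this curve,*
$$\int ds\le\frac{\Delta}{\mu},\qquad\int\frac{ds}{\alpha}\le\frac{\Delta}{\mu^2}.\tag{2}$$

The proof is in Appendix A. The analysis below remains valid if $a$ is replaced by any other positive lower bound for $\alpha$ on the barrier curve.

**Idea of the algorithm.** A linear model built at $x$ can certify a point $y$ once $\|y-x\|$ is somewhat smaller than $\sqrt{\alpha(y)/M}$. If we measure everywhere we safely can, the explored region therefore advances along every curve at speed about $\sqrt{\alpha/M}$. By (2) and the Cauchy–Schwarz inequality, it covers the barrier curve in about
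$$\int\sqrt{M/\alpha}\,ds\le\Delta\sqrt M\,\mu^{-3/2}$$
steps. The algorithm does not need to know where the curve is. In dimensions one and two, a curve this slow must come back close to itself, and the explored region takes the shortcut.

### 3.2 Zero-th order gradient estimation

Set
$$\omega=\min\Big\{\frac1{10}\sqrt{\frac aM},\ \frac{\eta}{8mM}\Big\},\qquad\nu=\min\Big\{\frac a{2L},\ \frac{\omega}{\sqrt d}\Big\},\qquad\xi=\frac{M\omega\nu}{4\sqrt d}.$$
Partition $\mathbb R^d$ into cubes of diameter $\omega$. The cubes that meet the ball of Assumption 2 are called *cells*, and their number is $N_c=O(\omega^{-d})$. Each cell will receive at most one point, called its *site*.

To *measure a site* $x$, we query each of $x,x+\nu e_1,\dots,x+\nu e_d$ exactly $n$ times. Here $n=1$ for EZO, and for SZO
$$n=\Big\lceil\frac{2\sigma^2}{\xi^2}\ln\frac{2(m+1)(d+1)N_c}{\delta}\Big\rceil.$$
Let $\hat f^i$ denote the sample means. Define
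$$G^i_x=\sum_{j=1}^d\frac{\hat f^i(x+\nu e_j)-\hat f^i(x)}{\nu}e_j,$$
$$U^i_x(y)=\hat f^i(x)+\langle G^i_x,y-x\rangle+\frac M2(\|y-x\|+\omega)^2.$$

**Lemma 2.** *With probability at least $1-\delta$, the following holds for all sites $x$, all $i$ and all $y\in\mathbb R^d$:*
$$\|G^i_x-\nabla f^i(x)\|\le M\omega,\qquad f^i(y)\le U^i_x(y)\le f^i(y)+M(\|y-x\|+\omega)^2.\tag{3}$$

*Proof.* The noise at a site is independent of the history that selected it. By the sub-Gaussian tail bound and a union bound, all sample means have error at most $\xi$ with probability at least $1-\delta$. The gradient error is then at most $\sqrt d\,(M\nu/2+2\xi/\nu)\le M\omega$. Since $\xi\le M\omega^2/2$, the affine part of $U^i_x(y)$ differs from $f^i(y)$ by at most $\frac M2(\|y-x\|+\omega)^2$. ∎

## 4 ALGORITHM

Call a point $y$ *certified* if some measured site $x$ has $U^i_x(y)\le-a/2$ for all $i\ge1$.

> **Algorithm 1: Safe front expansion**
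>
> Make $x_0$ the site of its cell. Then repeat:
>
> 1. Measure all new sites in one step.
> 2. Look for a site $x$, a point $y$ in its cell, and a vector $\lambda\ge0$ such that
> $$U^i_x(y)\le0,\qquad\lambda^i\big(4M\omega^2-U^i_x(y)\big)\le\eta\qquad(i=1,\dots,m),$$
> $$\Big\|G^0_x+\sum_i\lambda^iG^i_x\Big\|\le\tfrac34\eta(1+\|\lambda\|_\infty).$$
> If they exist, output $(y,\lambda)$ and stop.
> 3. In every cell that has no site and contains a certified point, choose such a point as the site.

The algorithm takes at most $(d+1)nN_c$ measurements. We have $a,\nu=\Theta(\eta^2)$ and $\omega=\Theta(\eta)$. The total is therefore $O(\eta^{-d})$ for EZO and $\tilde O(\eta^{-d-6})$ for SZO.

## 5 SAFETY AND CONVERGENCE

Throughout this section we work on the event of Lemma 2.

### 5.1 Safety and correctness

**Lemma 3.** *All measurements are feasible, and any output is an s-KKT pair. The algorithm stops at the latest when the cell of $x_*$ has a measured site.*

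*Proof.* By (3), every site has slack at least $a/2$. Since $L\nu\le a/2$, all the points queried around it are feasible.

Let $y$ lie in the cell of a site $x$. Then (3) and smoothness give
$$0\le U^i_x(y)-f^i(y)\le4M\omega^2\le a/25.$$
For every $\lambda\ge0$ they also give
$$\Big\|G^0_x+\sum_i\lambda^iG^i_x-\nabla_x\mathcal L(y,\lambda)\Big\|\le2M\omega(1+\|\lambda\|_1)\le\tfrac14\eta(1+\|\lambda\|_\infty).$$
Hence any pair that passes the test is s-KKT.

Now take $y=x_*$ and $\lambda=\lambda(x_*)$. Since $\alpha(x_*)\ge a$, we have $U^i_x(y)\le0$ and $\lambda^i(4M\omega^2-U^i_x(y))\le\frac{26}{25}\mu\le\eta$. The last condition of the test follows from (1). ∎

The last two paragraphs of this proof do not use feasibility of the site. So **without the safety requirement one step suffices**: put a site in every cell at once and apply the test.

### 5.2 Convergence

Let $r(y)=\frac12\sqrt{\alpha(y)/M}$. A *chain* of length $K$ is a sequence $y_0=x_0,y_1,\dots,y_K$ with
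$$\alpha(y_k)\ge a,\qquad\|y_k-y_{k-1}\|\le r(y_k)\qquad(k=1,\dots,K).$$

**Lemma 4.** *If a chain of length $K$ ends at $x_*$, Algorithm 1 stops within $K+1$ steps.*

*Proof.* We show that, unless the algorithm has stopped, the cell of $y_k$ has a measured site after $k+1$ steps. This holds for $k=0$.

Let $x$ be the site in the cell of $y_{k-1}$. Then
$$\|y_k-x\|+\omega\le r(y_k)+2\omega\le0.7\sqrt{\alpha(y_k)/M}.$$
By (3), $U^i_x(y_k)\le-0.51\,\alpha(y_k)\le-a/2$. Thus $y_k$ is certified, and its cell has a measured site one step later. Lemma 3 completes the proof. ∎

**Lemma 5.** *Let $h>0$. Suppose that at most $N$ of the points $y_1,\dots,y_K$ of a chain have $r(y_k)<h$. Then some chain with the same endpoint has length at most $N+2(1+2R/h)^d$.*

*Proof.* Take a shortest subsequence that is a chain with the same endpoints, and renumber it. Minimality gives $\|y_k-y_j\|>r(y_k)$ whenever $k\ge j+2$. So the points with $r\ge h$ and even index are more than $h$ apart. They lie in a ball of radius $R$, so there are at most $(1+2R/h)^d$ of them. The same holds for odd indices. ∎

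**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $H=32M\Delta/\eta^2+3\sqrt{M/a}$. With probability at least $1-\delta$, Algorithm 1 succeeds within*
$$2+\min\Big\{\sqrt{2\Delta H/\eta},\ \ \inf_{h>0}\big[hH+2(1+2R/h)^d\big]\Big\}$$
*steps. In particular,*
$$T^*(\eta)=O\big(\eta^{-\min\{3/2,\ 2d/(d+1)\}}\big).$$

The proof is in Appendix B. The first bound in the minimum does not depend on the dimension, and its leading term is $8\Delta\sqrt M\,\eta^{-3/2}$.

**Theorem 2.** *Let Assumptions 1–3 hold. With probability at least $1-\delta$, Algorithm 1 succeeds within $\log_2\ln(1/\eta)+O(1)$ steps. Its output has $\|\lambda\|_\infty=O(1)$, so it is an unscaled $O(\eta)$-approximate KKT point. One may take $a=\Theta(\eta)$, and then $\tilde O(\eta^{-d-4})$ measurements suffice for SZO.*

The proof is in Appendix C. The additive constant in this step bound grows exponentially with $d$.

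## 6 LOWER BOUNDS

Both lower bounds use a feasible set that could end just beyond any of many thresholds.

**Lemma 6.** *Let $\mathcal P,\mathcal P_1,\dots,\mathcal P_J$ be problems with the same starting point, and let $D$ be the feasible set of $\mathcal P$. Suppose that $\tau:D\to\mathbb R$ and $u_1<\dots<u_{J+1}$ satisfy:*

1. *$\mathcal P_j$ and $\mathcal P$ have the same function values at all $x\in D$ with $\tau(x)\le u_j$.*
2. *Every $x\in D$ with $\tau(x)>u_{j+1}$ is infeasible for $\mathcal P_j$.*
3. *Every s-KKT pair $(x,\lambda)$ of $\mathcal P$ has $\tau(x)>u_{J+1}$.*

*If an algorithm with $T$ steps succeeds with probability at least $1-\delta$ on each of these problems, then $T\ge(1-2\delta)J$.*

*Proof.* Regard the output point as batch number $T+1$. Run the algorithm on all the problems with the same random seed and the same noise. Let $\mathcal S$ be the event of success on $\mathcal P$. On $\mathcal S$, let $k_j$ be the first batch of that run containing a point with $\tau>u_j$. By condition 3,
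$$1\le k_1\le\dots\le k_{J+1}\le T+1.$$

By condition 1, the run on $\mathcal P_j$ submits the same batches up to and including batch $k_j$. If $k_j=k_{j+1}$, that run fails by condition 2. Hence
$$\mathbb P(\mathcal S\text{ and }k_j<k_{j+1})\ge1-2\delta.$$
At most $T$ of these $J$ events can occur together. Summing over $j$ proves the claim. ∎

**Theorem 3.** *Fix $d,m\ge1$ and $M,L,R>0$. For every sufficiently small fixed $\alpha_0>0$,*
$$T^*(\eta)=\begin{cases}\Omega(\eta^{-1}),&d=1,\\[2pt] \Omega\big((\eta\ln(1/\eta))^{-4/3}\big),&d=2,\\[2pt] \Omega(\eta^{-3/2}),&d\ge3.\end{cases}$$

**Theorem 4.** *Fix $d,m\ge1$ and $M,L,R>0$. For all sufficiently small fixed $\alpha_0,l,\rho>0$,*
$$T^*_{\rm reg}(\eta)\ge(1-2\delta)\log_2\ln(1/\eta)-O(1).$$

The proofs are in Appendices D and E. Some restriction on $\alpha_0$ is needed, since no problem satisfies the assumptions when $\alpha_0>LR$.

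**Discussion.** In Theorem 3 the feasible set is a corridor of width $h$ and slack of order $h^2$. A safe algorithm advances along it by $O(h)$ per step. Multipliers on its axis can be as large as $\eta/h^2$. To exclude s-KKT points, the objective must therefore fall with slope of order $\eta(1+\eta/h^2)$.

Two resources now limit the number of steps that a corridor can force. The bounded range of the objective allows about $1/(\eta h+\eta^2/h)$ steps, which is largest at $h=\sqrt\eta$. The volume of the domain allows about $h^{-d}$ steps. Volume is the stricter limit exactly when $d<3$.

The difficulty is to fold the corridor into a bounded region while keeping the objective smooth. Passages at distance $g$ from each other may differ in objective value by only $O(g^2)$, which rules out a plain zigzag. We use a Hilbert curve with gaps inserted at all scales. In dimension three the gaps cost a constant factor. In the plane they cost a logarithmic factor.

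## 7 CONCLUSION

Safety forces sequential work that no amount of parallel measurement removes. For scaled KKT points, its exponent is $1$ on the line, $4/3$ in the plane, and $3/2$ from dimension three on. A uniform constraint qualification reduces it to a double logarithm. We leave open the factor $\ln^{4/3}(1/\eta)$ between our bounds in the plane, and the least number of measurements compatible with the optimal number of steps.

## Appendix A. Proof of Lemma 1

The sublevel sets of $B$ are compact subsets of $\{\alpha>0\}$, and $\nabla B$ is locally Lipschitz there. So the flow exists for all time. Write $g=\nabla B(x(t))$. Until (1) holds,
$$\|g\|\ge\mu(1+\|\lambda\|_\infty)=\mu+\mu^2/\alpha.\tag{4}$$
Thus $B$ decreases at rate at least $\mu^2$, and (1) is reached in finite time. The total decrease is $\int\|g\|\,ds\le\Delta$. Together with (4), this gives (2).

Along the flow, $\nabla f^i(x(t))$ is Lipschitz in $t$, and its derivative has norm at most $M\|g\|$ almost everywhere. Also $\dot\lambda^i=-(\lambda^i)^2\langle\nabla f^i,g\rangle/\mu$. Hence, almost everywhere,
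$$\frac12\frac{d}{dt}\|g\|^2\le M(1+\|\lambda\|_1)\|g\|^2-\frac1\mu\sum_{i=1}^m\big(\lambda^i\langle\nabla f^i,g\rangle\big)^2.$$

Suppose that $\|g\|\ge\Gamma$. Since $\Gamma\ge2L$,
$$\sum_i\lambda^i\langle\nabla f^i,g\rangle=\|g\|^2-\langle\nabla f^0,g\rangle\ge\|g\|^2/2.$$
By (4), $1+\|\lambda\|_1\le m\|g\|/\mu$. The Cauchy–Schwarz inequality now gives
$$\frac12\frac{d}{dt}\|g\|^2\le\frac{\|g\|^3}{\mu}\Big(mM-\frac{\|g\|}{4m}\Big)\le0.$$
Initially $\|g\|\le L(1+m\mu/\alpha_0)\le\Gamma$, so $\|g\|\le\Gamma$ on the whole curve.

If $x_*\ne x_0$, then (4) holds on the whole curve by continuity and gives $\alpha\ge\mu^2/\Gamma$. If $x_*=x_0$, then $\alpha\ge\alpha_0$. ∎

## Appendix B. Proof of Theorem 1

We may assume $x_*\neq x_0$. Parametrize the barrier curve by arc length as $y(s)$, $0\le s\le\ell$, and write $r(s)=r(y(s))$. This function is continuous and is at least $r_0=\frac12\sqrt{a/M}$. Put $s_0=0$ and
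$$s_k=\max\{s\in[s_{k-1},\ell]:\ s-s_{k-1}\le r(s)\},$$
stopping when $s_K=\ell$. The points $y_k=y(s_k)$ form a chain to $x_*$.

Let $q_k=s_k-s_{k-1}$. For $k<K$, maximality and continuity give $q_k=r(s_k)\ge r_0$. They also give $r(s)<s-s_{k-1}$ for all $s>s_k$. Therefore, for $1\le k\le K-2$,
$$\int_{s_k}^{s_{k+1}}\frac{ds}{r(s)^2}\ge\frac1{q_k}-\frac1{q_k+q_{k+1}}\ge\frac3{4q_k}-\frac1{4q_{k+1}}.$$
Summing these inequalities and using (2), we obtain
$$\sum_{k=1}^{K-1}\frac1{q_k}\le2\int_0^\ell\frac{ds}{r^2}+\frac3{2r_0}\le\frac{8M\Delta}{\mu^2}+3\sqrt{\frac Ma}=H.\tag{5}$$

Also $\sum_kq_k=\ell\le2\Delta/\eta$. The Cauchy–Schwarz inequality gives $(K-1)^2\le2\Delta H/\eta$, and Lemma 4 gives the first bound.

By (5), at most $hH+1$ of the points $y_1,\dots,y_K$ have $r<h$. Lemmas 5 and 4 give the second bound.

Finally, $H=O(\eta^{-2})$. The first bound is thus $O(\eta^{-3/2})$. With $h=\eta^{2/(d+1)}$, the second is $O(\eta^{-2d/(d+1)})$. ∎

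## Appendix C. Proof of Theorem 2

**Multipliers.** Let $x\in D$ and $\lambda\ge0$ satisfy $\lambda^i(-f^i(x))\le\eta$ for all $i$. Let $I=\{i\ge1:-f^i(x)\le\rho\}$. Outside $I$ we have $\lambda^i\le\eta/\rho$. Taking the inner product of $\nabla_x\mathcal L$ with $v_x$ gives
$$l\sum_{i\in I}\lambda^i\le\|\nabla_x\mathcal L(x,\lambda)\|+L+mL\eta/\rho.$$
For an s-KKT pair and $\eta\le l/2$, this implies $\|\lambda\|_\infty=O(1)$. On the barrier curve, where $\|\nabla B\|\le\Gamma$, it implies
$$\alpha\ge\min\Big\{\rho,\ \frac{\mu l}{\Gamma+L+mL\eta/\rho}\Big\}.$$
We may use this value as $a$. Then $\omega,\nu=\Theta(\eta)$ and $n=\tilde O(\eta^{-4})$, which gives the measurement count. The rest of the proof applies to either choice of $a$.

**Steps.** Let $t_1=\min\{l/(72M),\ \rho/(2L)\}$. For $x\in D$ and $0<t\le t_1$,
$$\alpha(x+tv_x)\ge lt/2,\qquad\text{and hence}\qquad r(x+tv_x)\ge\sqrt{lt/(8M)}.\tag{6}$$
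Indeed, at $x+tv_x$ a constraint in $I$ has slack at least $lt-Mt^2/2$, and any other has slack at least $\rho-Lt$.

Take $\eta$ so small that $a\le lt_1/2$. Choose points along the barrier curve from $x_0$ to $x_*$, with consecutive distances at most $t_1$. Replace each such point $x$ by $x+t_1v_x$. Consecutive new points are at most $3t_1$ apart, and by (6) each has $r\ge3t_1$. Preceded by $x_0$, they form a chain. Lemma 5 shortens it to a chain of length $O(1)$ ending at $x_*+t_1v_{x_*}$.

While $t_k>\frac12\sqrt{a/M}$, put $t_{k+1}=8Mt_k^2/l$ and append the point $x_*+t_{k+1}v_{x_*}$. By (6), this point has $r\ge t_k$ and slack at least $4Mt_k^2>a$, so we still have a chain. Once $t_k\le\frac12\sqrt{a/M}\le r(x_*)$, append $x_*$.

The quantity $8Mt_k/l$ starts at no more than $1/9$ and is squared each time. So at most $\log_2\ln(1/\eta)+O(1)$ points are appended. Lemma 4 completes the proof. ∎

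## Appendix D. Proof of Theorem 3

In this appendix $C$ denotes constants that depend only on $d$, and $\eta$ is sufficiently small. We use two classical facts.

*Hilbert ordering* (Sagan, 1994). For $d'\in\{2,3\}$ and $p\ge1$, there is a nearest-neighbour path from $0$ to $(2^p-1)e_1$ that visits each point of $\{0,\dots,2^p-1\}^{d'}$ once and visits each dyadic subcube in one consecutive run.

*Whitney extension* (Whitney, 1934; Glaeser, 1958). Let $E\subset\mathbb R^d$ be closed. Suppose that $F:E\to\mathbb R$ and $V:E\to\mathbb R^d$ satisfy, for all $x,y\in E$,
$$\|V(x)-V(y)\|\le W\|x-y\|,\qquad|F(x)-F(y)-\langle V(y),x-y\rangle|\le W\|x-y\|^2.$$
Then some $CW$-smooth function on $\mathbb R^d$ has values $F$ and gradients $V$ on $E$.

### D.1 A long path whose distant parts stay apart

**Lemma 7.** *For $d'\in\{2,3\}$ and $p\ge1$, there is a self-avoiding nearest-neighbour path $(z_i)_{i\in\mathbb Z}$ in $\mathbb Z^{d'}$ with the following properties.*

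- *It arrives at $z_0=0$ along the negative first axis. It then makes at least $2^{d'p}-1$ moves inside $[0,3\cdot2^p]^{d'}$, and leaves along the positive first axis.*
- *For all $i,j$,*
$$|i-j|\le A\|z_i-z_j\|_\infty^2,\qquad\text{where}\quad A=\begin{cases}150p^2,&d'=2,\\150\cdot2^p,&d'=3.\end{cases}$$

*Proof.* For $0\le k<p$, let $\beta_k=1/p$ if $d'=2$, and $\beta_k=2^{(k-p)/2}$ if $d'=3$. The integers $g_k=\lceil2^k\beta_k\rceil$ are non-decreasing and satisfy $g_k\le2^k$.

Stretch each coordinate of the Hilbert path as follows. If $2^k$ is the largest power of two dividing $q$, give the interval $[q-1,q]$ length $g_k$. The result is a self-avoiding lattice path in a cube of side
$$\sum_{k<p}2^{p-1-k}g_k\le2^p\Big(1+\frac12\sum_k\beta_k\Big)\le3\cdot2^p.$$

Call the box spanned by a stretched dyadic subcube with $2^k$ points per side a *$k$-box*. Distinct $k$-boxes are at $\ell_\infty$ distance at least $g_k$. At most one stretched edge joins two given $k$-boxes, because each is visited in one run. The part of the path inside a $k$-box is connected and has length at most
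$$\sum_{j<k}2^{d'(k-j)}g_j\le2\cdot2^{d'k}.$$

Let $z,z'$ be lattice points of the path with $\|z-z'\|_\infty=s\ge1$. Let $k$ be the least index with $g_k>3s$, or $k=p$ if there is none.

Suppose first that one of the points, say $z$, lies on an edge joining two $k$-boxes, at distance more than $s$ from both ends. Then $z'$ lies on a parallel edge across the same stretched interval. Since $s<g_k$, this edge joins the same two boxes, so it is the same edge. The distance along the path is then $s$.

Otherwise, each of $z,z'$ is within path distance $s$ of a point in a $k$-box. These two points are at most $3s$ apart, so they lie in the same box. The path distance from $z$ to $z'$ is then at most $2s$ if $k=0$, and at most $2s+2\cdot2^{d'k}$ if $k\ge1$. In the latter case $g_{k-1}\le3s$, which gives
$$4^k\le36p^2s^2\quad(d'=2),\qquad8^k\le72\cdot2^ps^2\quad(d'=3).$$
This proves the inequality with $A-2$ in place of $A$.

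Finally attach the two rays, one at a time. The $\ell_\infty$ distance between a point of the new ray and any earlier point is at least the distance of either one to the point of attachment. So each ray increases the constant by at most one. ∎

### D.2 The corridor

Put $b=R/(5\sqrt d)$ and $x_0=-3be_1$. The width $h$ is chosen in D.5 and tends to zero with $\eta$.

For $d\ge2$, take the path of Lemma 7 with $d'=\min\{d,3\}$ and regard it as a curve in $\mathbb R^d$. Round every corner by a copy of one fixed smooth arc within distance $1/4$ of the corner. Only finitely many local configurations occur. The curve therefore has a tubular neighbourhood of radius independent of $p$, on which the nearest-point projection has uniformly bounded first and second derivatives.

Scale the curve by $k_0h$, where $k_0$ is a sufficiently large constant and
$$h=\frac{b}{3k_0\,2^p}.$$
Call the result $\gamma$. Parametrize it by arc length so that $\gamma(\tau)=\tau e_1$ for $\tau\le-b/2$. For $x$ within distance $2h$ of $\gamma$, let $\gamma(\tau(x))$ be the nearest point and put $z(x)=x-\gamma(\tau(x))$. Then
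$$\tfrac12\le\|\nabla\tau\|\le2,\qquad\nabla\tau\perp z,\qquad\|\nabla z\|\le C,\qquad\|\nabla^2\tau\|+\|\nabla^2z\|\le C/h.\tag{7}$$
Put $\ell_*=h2^{d'p}$. For $0\le\tau\le\ell_*$, the curve stays within $Ch$ of $[0,b]^d$.

For $d=1$, let $\gamma$ be the real line, and put $\tau(x)=x$, $z=0$ and $\ell_*=b$.

On the half-space $\mathcal H=\{x_1\le-b\}$, put $\tau(x)=x_1$ and $z(x)=x-x_1e_1$. This agrees with the previous definition where both apply. Let $E$ be the union of $\mathcal H$ and the closed tube of radius $h$ around $\gamma$.

### D.3 The functions

**The constraint.** Start from the broken line
$$\tau\mapsto\min\{\tau+4b,\ \max\{h,\ -2b-\tau\}\}.$$
Its corners are $(-3b,b)$ and $(-2b-h,h)$. Replace it by tangent parabolas within horizontal distance $b/2$ of the first corner and $h/2$ of the second. Call the resulting $C^1$ function $w$. It describes a chamber around $x_0$ that narrows to width $h$.

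Let $\chi(s)$ equal $0$ for $s\le0$, equal $s^2/(4h)$ on $[0,2h]$, and equal $s-h$ for $s\ge2h$. For $0\le u\le\ell_*-2h$, put
$$w_u(\tau)=w(\tau)-\chi(\tau-u).$$
Then $w_u=w$ for $\tau\le u$, and $w_u\le0$ for $\tau\ge u+2h$. Moreover $|w_u'|\le1$, and $(w_u)_+|w_u''|\le C$ almost everywhere.

Define
$$\Phi(w,z)=\frac{(w^2-\|z\|^2)_+^2}{w^2}\quad\text{for }w>0,\qquad\Phi(w,z)=0\quad\text{for }w\le0.$$
This function is positively homogeneous of degree two and $C$-smooth, and $\|\nabla\Phi\|\le Cw_+$. For a constant $c>0$ fixed below, let
$$f^1_u(x)=\frac{ch^2}{4}-c\,\Phi\big(w_u(\tau(x)),z(x)\big)\quad\text{on }E,\qquad f^1_u(x)=\frac{ch^2}{4}\quad\text{off }E.$$

The term containing $\Phi$ vanishes, together with its gradient, on the boundary of $E$. The second derivatives of $\tau$ and $z$ are non-zero only where $w_u\le h$. By (7) and the chain rule, $f^1_u$ is therefore $Cc$-smooth and $Ccb$-Lipschitz on $\mathbb R^d$.

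Its feasible set lies in $E\cap\big([-4b,2b]\times[-2b,2b]^{d-1}\big)$, hence within distance $R$ of $x_0$. Since $w(-3b)=3b/4$, we have $-f^1_u(x_0)\ge cb^2/2$. For $i\ge2$, take $f^i\equiv-1$.

**The objective.** Put
$$\theta=20\eta\Big(1+\frac{\eta}{ch^2}\Big).$$
We will choose $h$ so that
$$h\ge\max\Big\{\frac4c,\frac8{cb}\Big\}\eta,\qquad\text{and}\qquad\begin{cases}\theta\le cb,&d=1,\\ \theta A\le ch,&d\ge2.\end{cases}\tag{8}$$

Let $E_0$ be the part of $E$ within distance $R$ of $x_0$. We claim that there is a $Cc$-smooth, $Ccb$-Lipschitz function $F$ on $\mathbb R^d$ with $F=\theta\tau$ and $\nabla F=\theta\nabla\tau$ on $E_0$.

For $d=1$, take $F(x)=\theta x$. For $d\ge2$, we check Whitney's conditions with $W=C\theta A/h\le Cc$. Let $x,y\in E_0$.

If $\|x-y\|\le h$, the segment between them lies in $\mathcal H$ or in the tube of radius $2h$. The conditions then follow from (7).

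If $\|x-y\|>h$, then $\|\nabla\tau\|\le2\|x-y\|/h$ at both points. So it suffices to show that
$$|\tau(x)-\tau(y)|\le CA\|x-y\|^2/h.\tag{9}$$
Up to exchanging $x$ and $y$, there are three cases.

- Both points lie in the tube. Each is within $Ch$ of a scaled lattice point of the path, and rounding changes lengths by at most a constant factor. So (9) follows from Lemma 7.
- $x\in\mathcal H$ and $y_1\le-3b/4$. Then $\tau(x)-\tau(y)=x_1-y_1$.
- $x\in\mathcal H$ and $y_1>-3b/4$. Then $\|x-y\|\ge b/4$. The first case, applied to $x_1e_1$ and $y$, bounds the left side of (9) by $CAb^2/h$.

Whitney's theorem now gives a $Cc$-smooth extension. Its value and gradient at $x_0$ have size at most $Ccb^2$ and $Ccb$. Multiply it by a fixed smooth cutoff that equals one within distance $R$ of $x_0$ and vanishes beyond distance $2R$. This proves the claim.

Let $S:\mathbb R\to\mathbb R$ have derivative $b$ on $(-\infty,-2b]$, derivative $0$ on $[-b,\infty)$, and affine derivative in between. Put
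$$f^0(x)=-F(x)-cS(x_1).$$
Fix $c=c(d,M,L,R)$ so small that all the functions satisfy Assumption 1. Assumption 2 holds whenever $\alpha_0\le\min\{1,cb^2/2\}$. Call this problem $\mathcal Q_u$.

### D.4 There is no s-KKT point before the end of the corridor

Suppose that $\mathcal Q_u$ has an s-KKT pair at a point $x$ with $\tau(x)\le u$. Write $\lambda=\lambda^1$, $w=w(\tau(x))$ and $\varrho=\|z(x)\|$. The other multipliers are at most $\eta\le1$, so
$$\|\nabla_x\mathcal L\|\le\eta(2+\lambda).$$
Feasibility means that $w>0$ and $(w^2-\varrho^2)/w\ge h/2$. As a function of $w$ and $\varrho$, $\Phi$ has derivatives
$$\Phi_w=\frac{2(w^4-\varrho^4)}{w^3},\qquad|\Phi_\varrho|=\frac{4\varrho(w^2-\varrho^2)}{w^2}.$$

The vector $\nabla_x\mathcal L$ is the sum of $-P\nabla\tau$ and a vector of norm $Q$ parallel to $z$, where
$$P=\theta+cS'(x_1)+\lambda c\Phi_ww',\qquad Q=\lambda c|\Phi_\varrho|.$$
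By (7) these two vectors are orthogonal, and so
$$|P|\le2\eta(2+\lambda),\qquad Q\le\eta(2+\lambda).\tag{10}$$

*Case 1: $\varrho\ge w/2$.* Here $|\Phi_\varrho|\ge h$ and $\Phi_w\le2|\Phi_\varrho|$. By (8), $Q\ge4\eta\lambda$. Then (10) gives $\lambda\le1$, $Q\le3\eta$ and $|P|\le6\eta$. But $P\ge\theta-2Q\ge14\eta$, a contradiction.

*Case 2: $\varrho<w/2$ and $w\ge h$.* Here $-f^1_u(x)\ge cw^2/4$, so $\lambda\le4\eta/(cw^2)$. Since $\Phi_w\le2w$, condition (8) gives $\lambda c\Phi_w\le8\eta/h\le cb$. Wherever $w'\ne0$ we have $S'=b$. Hence
$$P\ge\theta>2\eta\Big(2+\frac{4\eta}{ch^2}\Big)\ge2\eta(2+\lambda),$$
which contradicts (10).

*Case 3: $\varrho<w/2$ and $w<h$.* This occurs only at the rear tip of the chamber, where $w'=1$. Feasibility gives $w\ge h/2$, so $\Phi_w\ge h/2$. Hence $P\ge\theta+\lambda ch/2\ge20\eta+2\eta\lambda$, which again contradicts (10).

So every s-KKT point of $\mathcal Q_u$ has $\tau>u$.

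### D.5 Choice of the width

Put $u_j=2h(j-1)$ and $J=\lfloor\ell_*/(2h)\rfloor-2$. The problems $\mathcal P=\mathcal Q_{u_{J+2}}$ and $\mathcal P_j=\mathcal Q_{u_j}$ satisfy the conditions of Lemma 6. Therefore $T^*(\eta)=\Omega(\ell_*/h)$, provided that (8) holds.

Let $C_1$ be a sufficiently large constant, independent of $\eta$.

- **For $d=1$,** take $h=C_1\eta$. Then $\theta=20\eta+20/(cC_1^2)$, so (8) holds. We obtain $\ell_*/h=\Theta(\eta^{-1})$.
- **For $d=2$,** take the largest $p$ with $h\ge C_1(\eta\ln(1/\eta))^{2/3}$. Then $A\le C\ln^2(1/\eta)$, so $\theta A/h\le C/(cC_1^3)+o(1)$ and (8) holds. We obtain $\ell_*/h=4^p=\Theta\big((\eta\ln(1/\eta))^{-4/3}\big)$.
- **For $d\ge3$,** take the largest $p$ with $h\ge C_1\sqrt\eta$. Then $\theta\le40\eta$ and $A\le Cb/h$, so $\theta A/h\le Cb/C_1^2$ and (8) holds. We obtain $\ell_*/h=8^p=\Theta(\eta^{-3/2})$. ∎

## Appendix E. Proof of Theorem 4

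Let $x_0=0$, $f^0(x)=-cRx_1$, and $f^i\equiv-1$ for $i\ge2$. For $0\le u\le R$, put
$$f^1_u(x)=\frac c2\big(\|x\|^2+(x_1-u)_+^2-R^2\big).$$
Between radii $2R$ and $3R$, use a smooth cutoff to interpolate from this function to the constant $cR^2$. The feasible set does not change, and Assumption 1 holds for small $c$. Assumption 2 holds for $\alpha_0\le\min\{1,cR^2/2\}$.

At a feasible point with $-f^1_u(x)\le cR^2/4$, we have $\|x\|\ge R/2$ and $\langle\nabla f^1_u(x),x/\|x\|\rangle\ge cR/2$. So Assumption 3 holds for $l\le cR/2$ and $\rho\le\min\{1/2,cR^2/4\}$.

Let $\mathcal P$ be the problem with $u=R$, and let $\tau(x)=x_1$. An s-KKT pair of $\mathcal P$ satisfies
$$c\|\lambda^1x-Re_1\|\le\eta(2+\lambda^1).$$
For small $\eta$ this forces $\lambda^1\ge1/2$, and hence $\|x-Re_1/\lambda^1\|\le5\eta/c$. Complementarity gives $R^2-\|x\|^2\le4\eta/c$. Therefore $x_1\ge R-O(\eta)$.

Put $g_1=1$, $g_{j+1}=g_j^2/8$ and $u_j=R(1-g_j)$. Let $\mathcal P_j$ be the problem with $u=u_j$. It agrees with $\mathcal P$ where $x_1\le u_j$. If $x_1>u_{j+1}$, then
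$$x_1^2>R^2(1-g_j^2/4)\qquad\text{and}\qquad x_1-u_j>Rg_j/2,$$
so $x$ is infeasible for $\mathcal P_j$.

Since $g_j=8^{1-2^{j-1}}$, the third condition of Lemma 6 holds with $J=\log_2\ln(1/\eta)-O(1)$. That lemma completes the proof. ∎
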